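# A Short Proof of the Uniform Linear Expansions in Non-separable Models with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Ura and Zhang (2019) estimate the mean, distribution and quantiles of a potential outcome under a continuous treatment by inserting localized Lasso fits into a doubly robust moment. Their main result is a uniform linear expansion of these estimators. This paper gives a short proof of it, first stage included, for the same estimators, penalties, bandwidths and remainder rates. The only outside result used is Bernstein's inequality. One deterministic lemma handles all the Lasso and post-Lasso fits without a compatibility condition, and a comparison of signs handles the rearranged quantiles. We state the regularity conditions that the original leaves implicit and show by example that its theorem can fail without them.

**Keywords:** Bahadur representation, Continuous treatment, Double robustness, High dimension, Lasso, Rearrangement

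**JEL codes:** C14, C21

## 1 Introduction

When a treatment is continuous, only observations near a given treatment level are informative about the potential outcome at that level. When the controls are also numerous, they must be selected from this small effective sample. Su, Ura and Zhang (2019, hereafter SUZ) show that the selection has no first-order effect on a doubly robust estimator, uniformly over treatment and outcome levels. This expansion is their Theorem 3.3, and their Theorem 3.4 is its quantile form.

This paper proves both theorems from primitive conditions, together with the first-stage rates in their Theorems 3.1 and 3.2. The printed hypotheses omit some regularity conditions on which the original argument relies. We list these in Assumption R and in Theorem 3.3 below. We do not revisit the derivative estimators or the bootstrap that SUZ build on the expansion.

Two strands of the literature are relevant. The first concerns doubly robust estimation. Farrell (2015) and Belloni et al. (2017) treat discrete treatments with many controls, and our second stage uses the same cancellation as they and SUZ do. For continuous treatments, Kennedy et al. (2017) smooth a pseudo-outcome, and Colangelo and Lee (2020) use cross-fitting. Their expansions concern different estimators and take first-stage rates as hypotheses, so they do not imply the result of SUZ.

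The second strand concerns the sparsity of the Lasso. Zhang and Huang (2008) and Huang and Zhang (2012) bound the number of selected variables under sparse eigenvalue conditions. Counting active coordinates through the first-order conditions is also the method of Belloni and Chernozhukov (2013) and Foucart (2022). Solving a restricted problem and checking dual feasibility is the witness technique of Wainwright (2009). Our Lemma A.3 combines these ideas by taking as the witness the best solution over all small supports. We claim no novelty for the form of its conclusion.

The only earlier proof of the theorem that we know is that of SUZ, which goes through seven lemmas and two propositions. Ours differs from it in four ways.

First, we prove sparsity and the convergence rate together, and never need curvature outside sparse subspaces. This removes the local compatibility condition, the cone argument, the self-concordance bounds for the logistic loss, and the sublinearity of sparse eigenvalues.

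Second, the same lemma covers the treatment regression, for which SUZ import Theorem 6.2 of Belloni et al. (2017).

Third, we condition on the controls and apply Bernstein's inequality to finitely many brackets. This replaces symmetrization, contraction, and the maximal inequality of Chernozhukov, Chetverikov and Kato (2014). Population norms of estimated functions never appear.

Fourth, we locate the estimated quantile by a change of sign, in the manner of Bahadur (1966). SUZ instead extend the differentiability theory of Chernozhukov, Fernández-Val and Galichon (2010). For related treatments of rearrangement, see Dette and Volgushev (2008) and Volgushev (2013).

Section 2 gives the model, Section 3 the estimators and results, and Section 4 concludes. Appendix A proves the theorems, Appendix B proves three lemmas, and Appendix C contains the example.

We write $\mathbb P_n$ for the sample average and $\mathbb P$ or $\mathbb E$ for expectation. For functions, $\|g\|_n=(\mathbb P_ng^2)^{1/2}$ and $\|g\|_\infty$ is the supremum norm. For vectors, $\|\theta\|_0$ counts the nonzero coordinates, and $\mathbb R^J$ is the set of vectors supported in $J$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the indices $t,u,j$. Last, $L=\log(p\vee n)$.

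## 2 Model and Parameters of Interest

The outcome is $Y=\Gamma(T,X,A)$, where $T$ is a scalar continuous treatment, $X$ is a vector of controls, and $A$ is unobserved. Let $Y(t)=\Gamma(t,X,A)$. The parameters are $\mu(t)=\mathbb EY(t)$, $\alpha(t,u)=\mathbb P(Y(t)\le u)$, and the $\tau$-th quantile $q_\tau(t)$ of $Y(t)$. Here $t$ ranges over a compact set $\mathcal T$, $u$ over a compact interval $\mathcal U$, and $\tau$ over a set $\mathcal I$.

**Assumption 1.** Given $X$, the treatment $T$ is independent of $A$.

Put $Y_u=1\{Y\le u\}$, $\nu_t(x)=\mathbb E(Y|T=t,X=x)$ and $\phi_{t,u}(x)=\mathbb E(Y_u|T=t,X=x)$. Assumption 1 gives $\mu(t)=\mathbb E\nu_t(X)$ and $\alpha(t,u)=\mathbb E\phi_{t,u}(X)$. Let $F_t(x)$ and $f_t(x)$ be the distribution function and density of $T$ given $X=x$.

## 3 Estimation

### 3.1 The First Stage Estimation

#### 3.1.1 Three Penalized Regressions

Let $b=b(X)\in\mathbb R^p$ be a dictionary, $K$ a kernel, and $w_h=h^{-1}K((T-t)/h)$. Let $\Lambda$ and $\Phi$ be the logistic and normal distribution functions. Given a bandwidth $h_1$, put $N=p\vee nh_1$. The tuning sequences satisfy $\ell_n\to\infty$, $\gamma\to0$ and $\log(1/\gamma)\lesssim\log n$; SUZ take $\gamma=1/\log n$.

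Each first-stage regression fits a target $m(X)$ by $G(b'\theta)$, using a response $V$ and a weight $w$:

| Regression | $V$ | $m$ | $G$ | $w$ | $h$ | $\lambda$ |
|---|---|---|---|---|---|---|
| Local least squares | $Y$ | $\nu_t$ | identity | $w_{h_1}$ | $h_1$ | $\ell_n\sqrt{\log N/(nh_1)}$ |
| Local likelihood | $Y_u$ | $\phi_{t,u}$ | $\Lambda$ | $w_{h_1}$ | $h_1$ | $\ell_n\sqrt{\log N/(nh_1)}$ |
| Treatment | $1\{T\le t\}$ | $F_t$ | $\Lambda$ | $1$ | $1$ | $1.1\,\Phi^{-1}(1-\gamma/N)/\sqrt n$ |

We suppress the index $(t,u)$ and write $\xi=V-m$. The Lasso estimator minimizes
$$
Q(\theta)+\lambda\sum_jl_j|\theta_j|,\qquad Q(\theta)=\mathbb P_n\,w\Big[\int_0^{b'\theta}G(v)\,dv-Vb'\theta\Big].
$$
Up to scale and additive constants, these are objectives (3.4)–(3.6) of SUZ. The loadings are computed in a fixed number of rounds from
$$
l_j(\check m)^2=h\,\mathbb P_n[w^2(V-\check m)^2b_j^2],
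$$
where $\check m=0$ in the first round and $\check m$ is the previous fit afterwards.

The post-Lasso estimator minimizes $Q$ over $\mathbb R^S$. Here $S$ is any set that contains the Lasso support and whose size is at most a constant times the largest Lasso support size over $(t,u)$.

Let $\hat\theta$ be either estimator and $\hat m=G(b'\hat\theta)$. This defines $\hat\nu_t$, $\hat\phi_{t,u}$ and $\hat F_t$. The density estimator is $\hat f_t=(\hat F_{t+h_1}-\hat F_{t-h_1})/(2h_1)$.

#### 3.1.2 Asymptotic Properties of the First Stage Estimators

Assumptions 1–5 are those of SUZ in the present notation. All bounds are uniform in $(t,u,x)$.

**Assumption 2.**

1. The sample is i.i.d., $\max_j\|b_j\|_\infty\le\zeta_n$, and $\mathbb Eb_j^2\asymp1$.
2. In each regression there are vectors $\theta_0$, indexed by $(t,u)$, with $\|\theta_0\|_0\le s$, such that $r=m-G(b'\theta_0)$ satisfies
$$\sup_{t,u}\mathbb P_nwr^2=O_p\Big(\frac{sL}{nh}\Big),\qquad \sup_{t,u}\|r\|_\infty^2=O\Big(\frac{\zeta_n^2s^2L}{nh}\Big).$$
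3. $f_t(x)$ has two bounded derivatives in $t$.
4. $\zeta_n^2s^2\ell_n^2L/(nh_1)\to0$ and $nh_1^5/L\to0$.

**Assumption 3.** $K$ is a bounded symmetric density with $\kappa_2=\int v^2K(v)dv<\infty$. The functions $\nu_t$ and $\phi_{t,u}$ have three bounded derivatives in $t$. Also $c\le f_t\le C$ and $c\le\phi_{t,u}\le1-c$.

**Assumption 4.** With probability tending to one, $c\|\delta\|_2\le\|b'\delta\|_n\le C\|\delta\|_2$ whenever $\|\delta\|_0\le s\ell_n$.

**Assumption 5.** The second-stage bandwidth is $h_2=C_2n^{-H_2}$, and
$$
\omega_n:=\frac{sL}{n}\Big(\frac{\log n}{h_2}+\frac{\ell_n}{h_1h_2^{1/2}}+\frac{\ell_n}{h_1^{3/2}}\Big)=o(\varepsilon_n),
$$
where either

1. $H_2\in[1/5,1/3)$ and $\varepsilon_n=(nh_2)^{-1/2}$, or
2. $H_2\in(1/4,1/3)$ and $\varepsilon_n=n^{-1/2}$.

Squaring the three terms of $\omega_n/\varepsilon_n$ gives exactly the three rate conditions in SUZ's Assumption 5.1 or 5.2. The next assumption collects the conditions they do not list.

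**Assumption R.**

1. $K$ has bounded variation.
2. The conditions on $f_t$, on $F_t$, and on the derivatives of $\nu_t$ and $\phi_{t,u}$ hold on a fixed open neighborhood $\mathcal T^+$ of $\mathcal T$. If $K$ has unbounded support, $f_t(x)$ is bounded over all $t$.
3. $\zeta_n^2s^2L/(nh_1^2)\to0$.
4. For results on $\nu_t$ and $\mu(t)$ only: $\mathbb E(e^{c|Y|}|T,X)\le C$, and $\mathrm{Var}(Y|T=t,X)\ge c$ on $\mathcal T^+$.

Each part corresponds to a step in the original proof. R.1 is the usual condition for the entropy bounds that SUZ assert for the kernel, and it covers the uniform and Gaussian kernels. R.2 is used whenever they evaluate a function at $t+hv$.

R.3 is their assertion that $\delta_nh_1^{-1/2}=o(1)$, made when bounding term $III$ in the proof of their Theorem 3.3. It follows from Assumption 5 if $\zeta_n^2\lesssim\ell_n^2L$, for instance if the dictionary is bounded. Appendix C shows that without it the estimator may be undefined.

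R.4 is the counterpart for $Y$ of the boundedness and nondegeneracy of $Y_u$. SUZ give no moment condition and write their proofs only for the bounded response $Y_u$.

**Theorem 3.1.** *Suppose Assumptions 1–5 and R hold, and let $\rho=\lambda\sqrt s$. In each regression, for the Lasso and the post-Lasso, uniformly in $(t,u)$,*
$$
\|\hat\theta\|_0=O_p(s),\qquad\|\hat m-m\|_n=O_p(\rho),\qquad\|\hat m-m\|_\infty=O_p(\zeta_n\sqrt s\,\rho).
$$
*Moreover, uniformly in $t\in\mathcal T$,*
$$
\|\hat f_t-f_t\|_n=O_p\big(h_1^{-1}\sqrt{sL/n}\big),\qquad\|\hat f_t-f_t\|_\infty=O_p\big(h_1^{-1}\zeta_ns\sqrt{L/n}\big).
$$

### 3.2 The Second Stage Estimation

For functions $\check m,\check f$ of $X$, let
$$
\Pi(V,\check m,\check f)=w_{h_2}\frac{V-\check m}{\check f}+\check m .
$$
The estimators are $\hat\mu(t)=\mathbb P_n\Pi(Y,\hat\nu_t,\hat f_t)$ and $\hat\alpha(t,u)=\mathbb P_n\Pi(Y_u,\hat\phi_{t,u},\hat f_t)$. Both stages use the full sample. Write $\Pi_t=\Pi(Y,\nu_t,f_t)$, $\Pi_{t,u}=\Pi(Y_u,\phi_{t,u},f_t)$ and
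$$
\mathcal B[m]=\frac{\kappa_2}{2}\,\mathbb E\Big[\partial_t^2m+\frac{2\,\partial_tm\,\partial_tf_t}{f_t}\Big].
$$
The following is the main theorem, Theorem 3.3 of SUZ.

**Theorem 3.2.** *Suppose Assumptions 1–5 and R hold. Then, uniformly over $\mathcal T\times\mathcal U$,*
$$
\begin{aligned}
\hat\mu(t)-\mu(t)&=(\mathbb P_n-\mathbb P)\Pi_t+h_2^2\,\mathcal B[\nu_t]+o_p(\varepsilon_n),\\
\hat\alpha(t,u)-\alpha(t,u)&=(\mathbb P_n-\mathbb P)\Pi_{t,u}+h_2^2\,\mathcal B[\phi_{t,u}]+o_p(\varepsilon_n).
\end{aligned}
$$
*Under Assumption 5.2 the bias terms are also $o(n^{-1/2})$.*

### 3.3 The Third Stage Estimation

Fix an increasing bijection $\psi:\mathcal U\to[0,1]$, and let $H_t(y)$ be the Lebesgue measure of $\{v:\hat\alpha(t,\psi^{-1}(v))\le y\}$. The rearranged estimator and its quantile are
$$
\hat\alpha^r(t,u)=\inf\{y:H_t(y)\ge\psi(u)\},\qquad\hat q_\tau(t)=\inf\{u:\hat\alpha^r(t,u)\ge\tau\}.
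$$

**Theorem 3.3.** *Suppose Assumptions 1–5 and R.1–R.3 hold, and $q_\tau(t)$ stays a fixed distance inside $\mathcal U$. Suppose the density $f_{Y(t)}(u)$ of $Y(t)$ is bounded, bounded away from zero, and Lipschitz in $u$, uniformly on $\mathcal T^+\times\mathcal U$. Then, uniformly over $\mathcal T\times\mathcal I$, with $q=q_\tau(t)$,*
$$
\hat q_\tau(t)-q=-\frac{(\mathbb P_n-\mathbb P)\Pi_{t,q}+h_2^2\,\mathcal B[\phi_{t,q}]}{f_{Y(t)}(q)}+o_p(\varepsilon_n).
$$

This is Theorem 3.4 of SUZ. They invoke these three properties of the density in the proof of their Lemma B.2.

## 4 Conclusion

The uniform expansions of SUZ follow from convexity, Taylor's theorem and Bernstein's inequality. The main saving is in the first stage. The best penalized fit over small supports uses fewer variables than it is allowed, so it is the Lasso itself. The kernel then affects only the variances and envelopes in Bernstein's inequality and the usual smoothing bias.

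# Appendix

## A Proof of the Main Results

For independent observations $W_i=(Y_i,T_i,X_i)$, put $\bar{\mathbb P}g=n^{-1}\sum_i\mathbb Eg(W_i)$. Until the proof of Theorem 3.3 we condition on a design $X_1,\dots,X_n$ that satisfies Assumption 4. Thus $\bar{\mathbb P}g=\mathbb P_n\mathbb E(g|X)$ and $\|b_j\|_n\asymp1$. No constant depends on the design.

In the treatment regression, $t$ ranges over a fixed compact neighborhood of $\mathcal T$ inside $\mathcal T^+$. There $c\le F_t\le1-c$, because $f_t\ge c$ on $\mathcal T^+$.

Say that a class of functions has *size* $D\ge\log n$ if it is bounded by a power of $n$ and, for every fixed $k$, is covered by $e^{O(D)}$ brackets $[g_-,g_+]$ with $\bar{\mathbb P}(g_+-g_-)\le n^{-k}$. Three rules give all the sizes we need.

- Sums, products and Lipschitz functions of finitely many classes of size $D$ have size $D$. The Lipschitz constants may be powers of $n$, since $k$ is arbitrary.
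- A bounded family that is monotone in a scalar parameter has size $\log n$. To see this, cut the parameter range into intervals on which $\bar{\mathbb P}g$ varies by at most $n^{-k}$, and take pointwise infima and suprema. A further Lipschitz parameter in a bounded set is handled by a grid. This covers $Y_u$, $1\{T\le t\}$, $F_t$, $f_t$, $\nu_t$ and $\phi_{t,u}$. It also covers $w_h$, because $K$ is a difference of bounded monotone functions.
- The class $\{b_j\}$ has size $L$. The class $\{b'\theta:\|\theta\|_0\le Cs,\ \|\theta\|_2\le C\}$ has size $sL$: choose the support and round the coordinates.

The following lemmas are proved in Appendix B.

**Lemma A.1.** *Let a class have size $D$ and be bounded by $B\ge1$. With probability at least $1-1/n$, all its members satisfy*
$$
|(\mathbb P_n-\bar{\mathbb P})g|\lesssim\sqrt{D\,\bar{\mathbb P}g^2/n}+BD/n .
$$
*In particular, the left side is uniformly $o(1)$ if $\bar{\mathbb P}|g|\lesssim1$ and $BD/n\to0$.*

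We may apply this lemma as if $|Y|\le C\log n$. Indeed, each class below that involves the response $Y$ consists of polynomials in $Y$ of degree at most two, with coefficients $O(n)$. Clip $Y$ at $\pm C\log n$ with $C$ large. By R.4, with probability tending to one no observation changes. The moments $\bar{\mathbb P}g$ and $\bar{\mathbb P}g^2$ change by $O(1/n)$, which the term $BD/n$ absorbs.

**Lemma A.2.** *Let $V\in\{Y,Y_u\}$, $h\in\{h_1,h_2\}$ and $w=w_h$. Uniformly,*
$$
\mathbb E(w|X)=f_t+O(h^2),\qquad
\mathbb E(w\xi|X)=\kappa_2h^2\big(\tfrac12f_t\,\partial_t^2m+\partial_tf_t\,\partial_tm\big)+o(h^2),
$$
*and $h\,\mathbb E[w^2(V-\check m)^2|X]\asymp1$ for $\check m\in\{0,m\}$. The last relation also holds in the treatment regression.*

**Lemma A.3.** *Let $Q$ be convex and twice continuously differentiable on $\mathbb R^p$. Let $\|\theta_0\|_0\le s$ and $\nabla Q(\theta_0)=z+d$. For $\lambda>0$ and an integer $a\ge1$, put $\rho=\lambda\sqrt s$, $M=65a^9$ and*
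$$
\Theta=\{\theta:\|\theta-\theta_0\|_0\le Ms,\ \|\theta-\theta_0\|_2\le M\rho\}.
$$
*Suppose that for all $j$, all $\theta\in\Theta$, and all unit vectors $\delta$ with $\|\delta\|_0\le Ms$,*
$$
\text{(i) } |z_j|+\lambda/a\le\lambda_j\le a\lambda,\qquad
\text{(ii) } |d'\delta|\le a\rho,\qquad
\text{(iii) } 1/a\le\delta'\nabla^2Q(\theta)\delta\le a .
$$
*Then $Q^\lambda(\theta)=Q(\theta)+\sum_j\lambda_j|\theta_j|$ has a minimizer. Every minimizer lies in $\Theta$ and has at most $64a^8s$ nonzero coordinates. If $S$ contains the support of a minimizer and $|S|\le64a^9s$, then $Q$ has minimizers over $\mathbb R^S$, and they all lie in $\Theta$.*

**Proof of Theorem 3.1.** Assumptions 2.4 and 5 give $nh_1^5=o(L)$ and $L^2=o(nh_1^2)$, so $n^{-1/2}\lesssim h_1\lesssim n^{-1/8}$. Together with Assumption 2.4 and R.3, this yields in each regression
$$
\log N\asymp L,\qquad \frac{sL}{nh}\lesssim\rho^2,\qquad\zeta_n\sqrt s\,\rho\to0,\qquad\frac{\zeta_n^2L\log^2n}{nh}\to0. \tag{A.1}
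$$
Fix $\epsilon>0$. By Assumption 2.2, $\sup\mathbb P_nwr^2\lesssim\rho^2$ on an event of probability at least $1-\epsilon$. We intersect it with finitely many events of probability $1-o(1)$, and let constants depend on $\epsilon$.

We check the conditions of Lemma A.3 with
$$
z=-\mathbb P_nw\xi b,\qquad d=-\mathbb P_nwrb,\qquad\lambda_j=\lambda l_j .
$$

*Step 1: curvature.* Fix any $M$. Apply Lemma A.1 to $w(b'\delta)^2$, for unit $\delta$ with $\|\delta\|_0\le Ms$, taking $D=sL$ and $B\asymp\zeta_n^2Ms/h$. By (A.1), Lemma A.2 and Assumption 4,
$$
\mathbb P_nw(b'\delta)^2=\bar{\mathbb P}w(b'\delta)^2+o(1)\asymp1. \tag{A.2}
$$
Cauchy–Schwarz now gives (ii). For $\theta\in\Theta$,
$$
\|G(b'\theta)-m\|_\infty\le\zeta_n\sqrt{Ms}\,M\rho+\|r\|_\infty=O(\zeta_n\sqrt s\,\rho)=o(1). \tag{A.3}
$$
Hence $G'(b'\theta)\asymp1$. Since $\nabla^2Q(\theta)=\mathbb P_nwG'(b'\theta)bb'$, (A.2) gives (iii). For large $n$ the constants in (ii) and (iii) do not depend on $M$, so $a$ may be chosen before $M$.

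*Step 2: loadings.* For $\check m\in\{0,m\}$ let $\sigma_j(\check m)^2=h\bar{\mathbb P}[w^2(V-\check m)^2b_j^2]$, which is $\asymp1$ by Lemma A.2. Lemma A.1 with $D=L$ and $B\asymp\zeta_n^2\log^2n/h$ gives $l_j(\check m)=\sigma_j(\check m)+o(1)$. For any other $\check m$, the triangle inequality, $hw\lesssim1$ and (A.2) give
$$
|l_j(\check m)-l_j(m)|\lesssim\|\check m-m\|_\infty .
$$
So $l_j\asymp1$ in the first round, and in any round whose previous fit satisfies (A.3). In the treatment regression we also have $l_j\ge\sigma_j(m)-o(1)$ in these rounds, because $\sigma_j(0)\ge\sigma_j(m)$.

*Step 3: score.* We show that $|z_j|\le0.96\lambda l_j$, which with Step 2 gives (i). In the two local regressions, Lemma A.2 and Lemma A.1 with $D=L$ give
$$
|z_j|\lesssim h_1^2+\sqrt{\frac L{nh_1}}+\frac{\zeta_nL\log n}{nh_1}\lesssim\sqrt{\frac L{nh_1}}=o(\lambda).
$$

In the treatment regression the constant matters. Take a grid of $O(\log n)$ values of $t$ with mesh $1/\log n$. Apply Bernstein's inequality (B.1) to $\xi b_j$ with $x=1.1\log N$. Outside an event of probability $O(pN^{-1.1}\log n)=o(1)$, for all $j$ and all grid points,
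$$
|z_j|\le\sigma_j(m)\sqrt{2.2\log N/n}+o(\sqrt{L/n}). \tag{A.4}
$$
For $|t-t'|\le1/\log n$, the function $g=(1\{T\le t\}-1\{T\le t'\})b_j$ has $\bar{\mathbb P}g^2\lesssim1/\log n$. So between $t$ and $t'$, $z_j$ changes by $o(\sqrt{L/n})$ by Lemma A.1, and $\sigma_j(m)$ changes by $o(1)$. Thus (A.4) holds for every $t$. The claim follows because $\lambda\ge(1.1-o(1))\sqrt{2\log N/n}$ and $1.1^{-1/2}<0.96$.

*Step 4: rates.* Take $a$ large and apply Lemma A.3 round by round. Each Lasso solution lies in $\Theta$, so its fit satisfies (A.3), as the next round requires. The lemma also places the post-Lasso solution in $\Theta$. This proves the sparsity and supremum bounds.

Next, $b'\theta_0=G^{-1}(m-r)$ is bounded, so Assumption 4 gives $\|\theta_0\|_2\lesssim1$, and hence $\|\hat\theta\|_2\lesssim1$. The class $\{wr^2\}$ therefore has size $sL$, and it is bounded by $C/h$. Lemma A.1 gives
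$$
\bar{\mathbb P}wr^2\le\mathbb P_nwr^2+C\rho\,(\bar{\mathbb P}wr^2)^{1/2}+C\rho^2 .
$$
Thus $\|r\|_n^2\lesssim\bar{\mathbb P}wr^2\lesssim\rho^2$, and $\|\hat m-m\|_n\le\|b'(\hat\theta-\theta_0)\|_n+\|r\|_n\lesssim\rho$.

Finally,
$$
|\hat f_t-f_t|\le\frac{|\hat F_{t+h_1}-F_{t+h_1}|+|\hat F_{t-h_1}-F_{t-h_1}|}{2h_1}+Ch_1^2,
$$
and $h_1^3=o(\sqrt{L/n})$ by Assumption 2.4. The bounds for $\hat f_t$ follow. ∎

**Proof of Theorem 3.2.** Let $V\in\{Y,Y_u\}$, $w=w_{h_2}$ and $f=f_t$. By Lemma A.2,
$$
\mathbb P\Pi(V,m,f)=\mathbb Em+h_2^2\,\mathcal B[m]+o(h_2^2).
$$
Since $h_2^2\lesssim\varepsilon_n$, it remains to show that $\mathbb P_ng=o_p(\varepsilon_n)$ at $(\check m,\check f)=(\hat m,\hat f_t)$, where
$$
g=\Pi(V,\check m,\check f)-\Pi(V,m,f)=\Big(1-\frac w{\check f}\Big)(\check m-m)+w\xi\Big(\frac1{\check f}-\frac1f\Big).
$$

Consider these functions $g$ for all $(t,u)$ and all
$$
\check m=G(b'\theta),\qquad \check f=\frac{\Lambda(b'\beta_+)-\Lambda(b'\beta_-)}{2h_1}
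$$
such that $\|\check m-m\|_\infty\le1$ and $\check f\ge f/2$. Here $\theta,\beta_+,\beta_-$ have at most $Cs$ nonzero coordinates and Euclidean norm at most $C$. This class has size $sL$ and envelope $C\log n/h_2$. By the preceding proof and R.3, it contains the estimated $g$ for every $(t,u)$, with probability at least $1-\epsilon-o(1)$.

Put $\Delta=\|\check m-m\|_n+\|\check f-f\|_n$. For each member of the class, Lemma A.2 gives
$$
\bar{\mathbb P}g=\mathbb P_n\frac{(\check m-m)(\check f-f)}{\check f}+O(h_2^2\Delta),\qquad\bar{\mathbb P}g^2\lesssim\frac{\Delta^2}{h_2}.
$$
By Lemma A.1 and Cauchy–Schwarz, simultaneously over the class,
$$
|\mathbb P_ng|\lesssim\|\check m-m\|_n\|\check f-f\|_n+\Delta\Big(h_2^2+\sqrt{\frac{sL}{nh_2}}\Big)+\frac{sL\log n}{nh_2}.
$$
At the estimates, Theorem 3.1 makes the right side $O_p(\omega_n)+o_p(h_2^2)=o_p(\varepsilon_n)$. The last claim holds because $\mathcal B[m]$ is bounded and $h_2^2=o(n^{-1/2})$ when $H_2>1/4$. ∎

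**Proof of Theorem 3.3.** Let $\hat e(u)=\hat\alpha(t,u)-\alpha(t,u)$ and $\pi_n=\sqrt{\log n/(nh_2)}$. Then $h_2^2\lesssim\varepsilon_n=o(\pi_n)$, and $\pi_n^{3/2}=o(n^{-1/2})$ because $H_2<1/3$.

We now use Lemma A.1 without conditioning, so that $\bar{\mathbb P}=\mathbb P$, with $D=\log n$ and $B\asymp1/h_2$. Since $\mathbb P\Pi_{t,u}^2\lesssim1/h_2$, Theorem 3.2 gives $\sup|\hat e|\le C_0\pi_n$ with probability tending to one.

*Step 1: increments.* We show that, for each fixed $C$,
$$
\sup_{t,\ |u'-u|\le C\pi_n}|\hat e(u')-\hat e(u)|=o_p(\varepsilon_n). \tag{A.5}
$$
Take $u<u'$ and $\chi_t=\phi_{t,u'}-\phi_{t,u}\in[0,1]$. Then $\mathbb E\chi_t\lesssim\pi_n$ on $\mathcal T^+$. With $w=w_{h_2}$, Lemma A.2 gives
$$
\mathbb P(\Pi_{t,u'}-\Pi_{t,u})^2\lesssim\mathbb E[w^2(Y_{u'}-Y_u)+(1+w^2)\chi_t]\lesssim\frac{\mathbb E\chi_t+h_2^2}{h_2}\lesssim\frac{\pi_n}{h_2}.
$$
By Lemma A.1, the increment of $(\mathbb P_n-\mathbb P)\Pi_{t,u}$ is $O_p(\pi_n^{3/2})$.

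For the bias, finite differences with a small step $\eta$ give
$$
|\partial_t\chi_t|+|\partial_t^2\chi_t|\lesssim\eta^{-2}(\chi_{t-\eta}+\chi_t+\chi_{t+\eta})+\eta .
$$
Taking $\eta=\pi_n^{1/3}$ shows that $\mathcal B[\phi_{t,u'}]-\mathcal B[\phi_{t,u}]=O(\pi_n^{1/3})$. Theorem 3.2 now gives (A.5).

*Step 2: signs.* Let $q^*=q-\hat e(q)/f_{Y(t)}(q)$ and $C=2C_0/\inf f_{Y(t)}$. If $|u-q|\le C\pi_n$, then (A.5) and the Lipschitz property of the density give
$$
\hat\alpha(t,u)-\tau=f_{Y(t)}(q)(u-q^*)+o_p(\varepsilon_n).
$$
If $|u-q|>C\pi_n$, then $|\alpha(t,u)-\tau|>2C_0\pi_n$. In that case $\hat\alpha(t,u)-\tau$ has the sign of $u-q$, which is the sign of $u-q^*$. So there is $\eta_n=o_p(\varepsilon_n)$, not depending on $(t,\tau)$, such that $\hat\alpha(t,u)-\tau$ has the sign of $u-q^*$ whenever $|u-q^*|>\eta_n$.

The left limit $H_t(\tau-)$ is the measure of $\{v:\hat\alpha(t,\psi^{-1}(v))<\tau\}$. Hence
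$$
\psi(q^*-\eta_n)\le H_t(\tau-)\le\psi(q^*+\eta_n).
$$
By definition, $\hat\alpha^r(t,u)\ge\tau$ if $\psi(u)>H_t(\tau-)$, and $\hat\alpha^r(t,u)<\tau$ if $\psi(u)<H_t(\tau-)$. So $\psi(\hat q_\tau(t))=H_t(\tau-)$ and $|\hat q_\tau(t)-q^*|\le\eta_n$. Substituting the expansion of $\hat e(q)$ from Theorem 3.2 finishes the proof. ∎

## B Proofs of the Technical Lemmas

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). For independent observations, a fixed $g$ with $|g|\le B$, and $x>0$,
$$
\Pr\Big(|(\mathbb P_n-\bar{\mathbb P})g|>\sqrt{2x\,\bar{\mathbb P}g^2/n}+Bx/n\Big)\le2e^{-x}. \tag{B.1}
$$

**Proof of Lemma A.1.** Cover the class by $e^{O(D)}$ brackets of width $1/n$, clipped to $[-B,B]$. Apply (B.1) to all their endpoints, with $x$ a large multiple of $D$, and take a union bound. If $g_-\le g\le g_+$, then
$$
(\mathbb P_n-\bar{\mathbb P})g_--\frac1n\le(\mathbb P_n-\bar{\mathbb P})g\le(\mathbb P_n-\bar{\mathbb P})g_++\frac1n,\qquad\bar{\mathbb P}g_\pm^2\le\bar{\mathbb P}g^2+\frac{2B}n .
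$$
This gives the first claim. The second follows from $\bar{\mathbb P}g^2\le B\,\bar{\mathbb P}|g|$. ∎

**Proof of Lemma A.2.** Write $m_t$ for $m$ and use dots for derivatives in $t$. For $v$ in the support of $K$, we have $f_{t+hv}=f_t+hv\dot f_t+O(h^2v^2)$ and
$$
(m_{t+hv}-m_t)f_{t+hv}=hv\,\dot m_tf_t+h^2v^2\big(\tfrac12\ddot m_tf_t+\dot m_t\dot f_t\big)+O\big(h^2v^2\min(1,|hv|)\big).
$$
For small $|hv|$ these are Taylor expansions, and otherwise they hold by boundedness. Integrate against $K$, using symmetry and dominated convergence, to get the first two claims.

For the third, $\mathbb E[(V-\check m)^2|T,X]$ is bounded above, and is at least $\mathrm{Var}(V|T,X)\ge c$ for $T$ near $t$. Integrate against $K(v)^2f_{t+hv}\,dv$. In the treatment regression, use $F_t(1-F_t)\ge c$. ∎

**Proof of Lemma A.3.** We use one fact twice. If a convex function on a subspace is strictly larger on a sphere than at its center, then it has minimizers, and all of them lie inside the sphere.

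*Restricted problems.* Let $S_0$ be the support of $\theta_0$. Call $J$ *admissible* if $S_0\subset J$ and $|J|\le Ms$. By (i), the quantity $z_j\delta_j+\lambda_j(|\theta_{0j}+\delta_j|-|\theta_{0j}|)$ is nonnegative for $j\notin S_0$, and is at least $-2a\lambda|\delta_j|$ for $j\in S_0$. So for admissible $J$ and $\delta\in\mathbb R^J$ with $\|\delta\|_2\le M\rho$, (ii) and (iii) give
$$
Q^\lambda(\theta_0+\delta)-Q^\lambda(\theta_0)\ge\frac{\|\delta\|_2^2}{2a}-3a\rho\|\delta\|_2 .
$$
Hence minimizers of $Q^\lambda$ over $\mathbb R^J$ exist and lie within $7a^2\rho$ of $\theta_0$.

*The best restricted solution is global.* Let $\theta^*$ minimize $Q^\lambda$ over the union of all admissible $\mathbb R^J$. Put $y=\nabla Q(\theta^*)$ and $E=\{j:|y_j|\ge\lambda_j\}$. If $\theta_j^*\ne0$, then $y_j=-\lambda_j\,\mathrm{sgn}\,\theta_j^*$, so $E$ contains the support of $\theta^*$.

For $I\subset E$ with $|I|\le Ms$,
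$$
\frac\lambda a\sqrt{|I|}\le\|(y-z)_I\|_2\le\|d_I\|_2+\|(\nabla Q(\theta^*)-\nabla Q(\theta_0))_I\|_2\le a\rho+a\cdot7a^2\rho\le8a^3\rho .
$$
The first inequality is (i). The third uses (ii), (iii) and Cauchy–Schwarz for the Hessian along the segment from $\theta_0$ to $\theta^*$. Thus $|I|\le64a^8s<Ms$. Choosing $|I|=\min(|E|,Ms)$ shows that $|E|\le64a^8s$.

It follows that $E\cup S_0$ is admissible. So $\theta^*$ is optimal along every coordinate in $E$, and $|y_j|\le\lambda_j$ there. Outside $E$ this inequality is strict by definition. Convexity and $y_j\theta_j^*=-\lambda_j|\theta_j^*|$ now give, for every $\theta\in\mathbb R^p$,
$$
Q^\lambda(\theta)-Q^\lambda(\theta^*)\ge\sum_j(\lambda_j-|y_j|)|\theta_j|\ge0 .
$$
So $\theta^*$ is a global minimizer, and every global minimizer $\hat\theta$ is supported in $E$. In particular $\hat\theta$ solves the problem restricted to $E\cup S_0$, and lies within $7a^2\rho$ of $\theta_0$.

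*Post-Lasso.* Optimality gives $|\partial_jQ(\hat\theta)|\le a\lambda$ for all $j$. If $\delta\in\mathbb R^S$ and $\|\delta\|_2\le17a^7\rho$, then $\hat\theta+\delta\in\Theta$. Hence
$$
Q(\hat\theta+\delta)-Q(\hat\theta)\ge\frac{\|\delta\|_2^2}{2a}-a\lambda\sqrt{|S|}\,\|\delta\|_2\ge\frac{\|\delta\|_2^2}{2a}-8a^6\rho\|\delta\|_2 .
$$
This is positive when $\|\delta\|_2=17a^7\rho$, which proves the last claim. ∎

## C The Role of Assumption R.3

Let $X$, $T$ and $Y=A$ be independent and uniform on $[0,1]$, and let $\mathcal T=\mathcal U=[1/4,3/4]$. Take the Gaussian kernel, $h_1=h_2=n^{-1/5}$, $\ell_n=\log n$, and
$$
b(X)=\big(1\{X>n^{-2/3}\},\ n^{1/3}1\{X\le n^{-2/3}\}\big)' .
$$
Then $p=s=2$ and $\zeta_n=n^{1/3}$. All three regressions are exactly specified, and the Gram matrix tends to the identity in probability. Assumptions 1–4, 5.1, R.1, R.2 and R.4 hold, but R.3 does not.

At $t=1/2\pm h_1$, the objective of the treatment regression separates across the two coordinates. The derivative of $Q$ in the second coordinate at zero is $-\mathbb P_n(1\{T\le t\}-1/2)b_2$. It has mean $O(h_1n^{-1/3})=o(n^{-1/2})$ and variance $O(1/n)$.

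The penalty $\lambda l_2$ has the larger order $\sqrt{\log n/n}$. Indeed, $l_2^2\to1/2$ in the first round, and $l_2^2\to1/4$ after any round in which the second coefficient vanishes. So, with probability tending to one, that coefficient vanishes in every round at both values of $t$.

Consequently $\hat f_{1/2}(X_i)=0$ at each of the roughly $n^{1/3}$ observations with $X_i\le n^{-2/3}$. The estimators $\hat\mu(1/2)$ and $\hat\alpha(1/2,u)$ then involve division by zero, so R.3 cannot simply be deleted.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* 37, 577–580.

Belloni, A., Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Belloni, A., Chernozhukov, V., Fernández-Val, I., Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85, 233–298.

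Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D., Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42, 1564–1597.

Chernozhukov, V., Fernández-Val, I., Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Colangelo, K., Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

Dette, H., Volgushev, S. (2008). Non-crossing non-parametric estimates of quantile curves. *Journal of the Royal Statistical Society B* 70, 609–627.

Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. *Journal of Econometrics* 189, 1–23.

Foucart, S. (2022). The sparsity of LASSO-type minimizers. arXiv:2209.04986.

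Huang, J., Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research* 13, 1839–1864.

Kennedy, E. H., Ma, Z., McHugh, M. D., Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society B* 79, 1229–1245.

Su, L., Ura, T., Zhang, Y. (2019). Non-separable models with high-dimensional data. *Journal of Econometrics* 212, 646–677. Numbering follows arXiv:1702.04625, version of March 2019.

Volgushev, S. (2013). Smoothed quantile regression processes for binary response models. arXiv:1302.5644.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

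Zhang, C.-H., Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics* 36, 1567–1594.
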